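\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,enumerate,cite}

\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calZ}{\mathcal{Z}}
\newcommand{\Ees}{\mathcal{E}_{\rm ES}}
\newcommand{\Eopt}{\mathcal{E}_{\rm opt}}
\newcommand{\SRF}{{\rm SRF}}
\renewcommand{\hat}{\widehat}
\renewcommand{\tilde}{\widetilde}
\renewcommand{\epsilon}{\varepsilon}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\DeclareMathOperator{\md}{md}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Arg}{Arg}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
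\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}[theorem]{Assumption}
\numberwithin{equation}{section}

\begin{document}

\title{Sharp Stability Constants and Worst-case Efficiency of Multi-snapshot ESPRIT at Large SNR}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies how the error of multi-snapshot spectral estimation depends on the number $M$ of uniformly spaced sensors and the number $S$ of point sources, for $2\le S<M$, white Gaussian noise and full-rank amplitudes. Li, Zhu, Gao and Liao bounded the mean squared error of ESPRIT in terms of the minimum singular value of a Fourier matrix, and their proof gives a constant that is exponential in $S$. We determine the best constant that is valid for all supports in the small noise limit. Up to absolute factors, it is $MS/(M-S)^2$ for ESPRIT and $S^2/(M-S)^2$ for the best estimator, biased or not. We then compare ESPRIT with the best estimator on each individual support. For uncorrelated sources of equal power, the limiting mean squared error of ESPRIT is at most $8MS$ times the local minimax error, and for $M\ge S+2$ we construct supports on which the ratio has order $MS$. For a single collapsing clump we find the limiting ratio exactly. The upper bounds rest on a sharp estimate for the effect of deleting the last row of a Fourier matrix with arbitrary nodes.
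\end{abstract}

\section{Introduction}

\subsection{Problem formulation and motivation}

In multi-snapshot spectral estimation, a uniform array of $M$ sensors observes $S$ point sources located on an unknown set $\Omega=\{\omega_j\}_{j=1}^S\subseteq\T:=\R/\mathbb{Z}$. Call $z_j:=e^{-2\pi i\omega_j}$ the \emph{nodes}, and let
\[
\Phi_m:=\big(z_j^{\,t}\big)_{0\le t<m,\ 1\le j\le S}\in\C^{m\times S},\qquad \Phi:=\Phi_M .
\]
The goal is to recover $\Omega$ from $L$ snapshots
\begin{equation}\label{eq:model}
\boldsymbol y_l=\Phi\boldsymbol x_l+\boldsymbol e_l,\qquad l=1,\dots,L,
\end{equation}
where the amplitudes $\boldsymbol x_l$ are unknown and the noise has variance $\nu^2$. Let $X:=L^{-1}\sum_l\boldsymbol x_l\boldsymbol x_l^*$. The error of an estimate $\hat\Omega$ is the matching distance $\md(\hat\Omega,\Omega)$, which is the largest error of a single location under the best labeling. If $\Delta$ is the minimum separation of $\Omega$, the super-resolution factor is $\SRF:=1/((M-1)\Delta)$.

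Li, Zhu, Gao and Liao \cite{LZGL} analyzed ESPRIT \cite{RK} for arbitrary $\Omega$. At large signal-to-noise ratio (SNR), their bound has the form
\begin{equation}\label{eq:form}
\E\big(\md(\hat\Omega,\Omega)^2\big)\le K\delta^2,
\qquad
\delta^2:=\frac{\nu^2}{L\,\lambda_S(X)\,\sigma_S^2(\Phi)} .
\end{equation}
It is stated in \cite[Theorem IV.6(b)]{LZGL} with $K$ of order $M$, while the proof carries a further factor $16^{S+2}$. For supports made of separated clumps of cardinality $\lambda$, they matched \eqref{eq:form} with a Cram\'er-Rao bound in terms of $\nu$, $L$ and $\SRF$. They concluded that an unbiased estimator could improve on ESPRIT only through other parameters, such as $S$, $M$ and $\lambda$.

These parameters describe the size of the array and of the scene, and a factor $16^S$ is prohibitive even for ten sources. We therefore ask: \textit{What is the smallest possible $K$ in \eqref{eq:form}, and how much can any estimator gain over ESPRIT?}

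\subsection{Main results}

We answer both questions up to absolute constants in the limit $\nu\to0$, for white Gaussian noise, positive-definite $X$ and $2\le S<M$. The second answer is for uncorrelated sources of equal power. Our upper bounds place no geometric condition on $\Omega$.

\begin{enumerate}[(a)]
\item The smallest $K$ for which \eqref{eq:form} holds for all $\Omega$ and $X$ has order
\[
\frac{MS}{(M-S)^2}\quad\text{for ESPRIT},\qquad\qquad \frac{S^2}{(M-S)^2}\quad\text{for the best estimator}
\]
(Corollary \ref{cor:constants}). The second lower bound is a local minimax bound, so it covers biased estimators. It is attained by a refinement of ESPRIT that uses a subarray displacement of about $M/(4S)$. Both upper bounds have a non-asymptotic form (Theorem \ref{thm:upper}). In particular, the exponential factor can be removed, but $K=O(M)$ is achievable if and only if $M-S\gtrsim\sqrt S$.

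\item For $X=I$, the best estimator improves on the mean squared error of ESPRIT by a factor between $cM/S^3$ and $8MS$ on every support. When $M\ge S+2$, we construct supports with arbitrarily large $\SRF$ on which the factor has order $MS$. For one clump of $\lambda=S$ points that shrinks to a point, the factor tends to
\[
\frac{(M+\lambda)(M+\lambda-1)}{2(2\lambda+1)(M-1)},
\]
which has order $M/\lambda$ (Theorem \ref{thm:gain}).

\item For every $\Omega$, deleting the last row of $\Phi$ decreases $\sigma_S^2(\Phi)$ by a factor of at most $1+8MS/(M-S)^2$ (Theorem \ref{thm:sensor}). This is sharp apart from the constant $8$, and it is the main tool for the upper bounds in (a) and (b).
\end{enumerate}

\subsection{Comparison and connection to other works}

The exponential factor in \cite{LZGL} comes from \cite[Lemma 3]{LLF}. That lemma bounds the smallest singular value of a truncated orthonormal basis of the signal space from below by $2^{-S}$. Yang \cite{Yang} obtained high-probability bounds by a different perturbation argument, with a higher power of $1/\sigma_S(\Phi)$.

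The closest recent work is by Huang and Liu \cite{HL}. In our notation and at a fixed confidence level, their Theorem 3.3 bounds the squared matching distance by a multiple of
\[
\frac{S^3M\,\nu^2}{L\,\lambda_S(X)\,\sigma_S^2(\Phi_{M-1})}.
\]
Their SNR condition is much milder than ours. At large SNR and for $M\ge2S$, we replace $S^3M$ by $S/M$, and we prove that no further improvement is possible for ESPRIT. We follow \cite{HL} in writing the empirical signal space as the range of $\Phi+F$, so that ESPRIT becomes a perturbation of a diagonal matrix.

First-order formulas for the variance of ESPRIT \cite{RH,SN91} and for the Cram\'er-Rao bound \cite{SN89} are classical, and Lee \cite{Lee} expanded the latter for one clump. Proposition \ref{prop:limits} recasts these formulas in terms of polynomials. It is also classical that ESPRIT becomes inefficient as $M$ grows with the sources held fixed \cite{SN91}. These formulas concern a given support. To our knowledge, their extreme values over all supports were not known.

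Larger subarray displacements were studied in \cite{OVK}, and the use of a short displacement to resolve the ambiguity of a long one appears in \cite{LVD}. We claim no novelty for that algorithmic idea. Our example in (b) uses Clark's orthogonal bases of reproducing kernels \cite{Clark}, in a finite-dimensional case that we verify directly.

\subsection{Organization}

Section \ref{sec:assumptions} lists the assumptions. Section \ref{sec:fourier} gives the inequality for Fourier matrices, and Section \ref{sec:upper} applies it to ESPRIT. Section \ref{sec:lower} presents the matching lower bounds. Section \ref{sec:gain} compares ESPRIT with the best estimator on a fixed support, and Section \ref{sec:conclusion} discusses the limitations of the results. The proofs are collected in Section \ref{sec:proofs}.

\subsection{Notation}

We write $a\lesssim b$ or $a=O(b)$ if $|a|\le Cb$ for an \emph{absolute} constant $C$, and $a\asymp b$ if $a\lesssim b\lesssim a$. The letter $c$ denotes a small positive absolute constant. For a matrix $B$, we use $\|B\|$, $\|B\|_F$, $B^\dagger$ and $P_B$ for its spectral norm, Frobenius norm, pseudoinverse and the orthogonal projection onto its range. Singular values $\sigma_j$ and eigenvalues $\lambda_j$ are in non-increasing order. The $j$-th coordinate vector is $e_j$, and $\Arg\in(-\pi,\pi]$ is the principal argument, with $\Arg0:=0$.

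Let $\calP_m$ be the space of complex polynomials of degree less than $m$. We identify a polynomial with its coefficient vector. The Euclidean inner product $\langle\cdot,\cdot\rangle$, linear in its first argument, is then the inner product of $L^2$ on the unit circle with normalized measure. We set
\[
d:=M-S,\qquad q(z):=\prod_{j=1}^S(z-z_j),\qquad \calN_m:=\{p\in\calP_m:\ p(z_1)=\dots=p(z_S)=0\}.
\]

\section{Assumptions and covariance matrices}\label{sec:assumptions}

The following assumption is in force in all statistical statements.

\begin{assumption}\label{as:main}
Let $2\le S<M$ and $L\ge S$, with $S$ known.
\begin{enumerate}[(a)]
\item The set $\Omega$ consists of $S$ distinct points, and the data follow \eqref{eq:model}.
\item The amplitudes are deterministic and $X$ is positive-definite.
\item The entries of $\boldsymbol e_1,\dots,\boldsymbol e_L$ are independent circular complex Gaussians with mean zero and variance $\nu^2$.
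\item We have $\nu^2\le\lambda_S(X)\sigma_S^2(\Phi)$.
\end{enumerate}
\end{assumption}

This is the Gaussian case of the model in \cite{LZGL}. Let $A$ and $E$ be the matrices with columns $\boldsymbol x_l/\sqrt L$ and $\boldsymbol e_l/\sqrt L$. Then $X=AA^*$, and the empirical covariance of the data is
\[
\hat Y:=(\Phi A+E)(\Phi A+E)^*.
\]
We let $\hat U\in\C^{M\times S}$ contain orthonormal eigenvectors for the $S$ largest eigenvalues of $\hat Y$. The condition number of $X$ is $\kappa:=\|X\|/\lambda_S(X)$.

\section{Fourier matrices and the loss of one sensor}\label{sec:fourier}

For $m\ge S$, call $p\in\calP_m$ a \emph{$j$-interpolant} if it equals $1$ at $z_j$ and $0$ at the other nodes. The shortest one, denoted $\ell_{j,m}$, is orthogonal to $\calN_m$, and its coefficients form the $j$-th row of $\Phi_m^\dagger$. The Gram matrix of $\ell_{1,m},\dots,\ell_{S,m}$ is therefore $(\Phi_m^*\Phi_m)^{-1}$. We denote its diagonal entries and its norm by
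\[
w_j(m):=\|\ell_{j,m}\|^2,\qquad \gamma_m:=\sigma_S^{-2}(\Phi_m).
\]
Both are non-increasing in $m$. The next theorem limits how fast they can change.

\begin{theorem}\label{thm:sensor}
Let $m>S\ge1$ and $\rho_m:=8S(m-1)/(m-S)^2$. For any $S$ distinct nodes on the unit circle and every $j$,
\begin{align}
w_j(m-1)-w_j(m)&\le\rho_m\,w_j(m),\label{eq:node}\\
\sum_{j=1}^S\big(w_j(m-1)-w_j(m)\big)&\le\rho_m\,\gamma_m.\label{eq:trace}
\end{align}
Consequently, $\sigma_S^2(\Phi_m)\le(1+\rho_m)\,\sigma_S^2(\Phi_{m-1})$.
\end{theorem}

Theorem \ref{thm:sensor} is proved in Section \ref{pf:sensor}. The left side of \eqref{eq:trace} is a trace, while the right side contains only a spectral norm. This lets us control all $S$ locations at the cost of one.

\section{Stability of ESPRIT}\label{sec:upper}

\subsection{Review of ESPRIT}

For $1\le k\le d$, let $J_k^-$ and $J_k^+$ select the first and the last $M-k$ rows of a matrix with $M$ rows, and set
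\[
\hat\Psi_k:=(J_k^-\hat U)^\dagger J_k^+\hat U .
\]
ESPRIT computes the eigenvalues $\hat z_j$ of $\hat\Psi_1$ and returns $\hat\omega_j:=-\Arg(\hat z_j)/(2\pi)$.

\begin{definition}[ESPRIT with displacement $k$]
If the $\hat z_j$ are simple and nonzero, let $\hat\Pi_j$ be the corresponding spectral projections of $\hat\Psi_1$, and put
\[
\hat\omega_j^{(k)}:=\hat\omega_j-\frac1{2\pi k}\Arg\big(\hat z_j^{\,-k}\tr(\hat\Pi_j\hat\Psi_k)\big).
\]
Otherwise put $\hat\omega_j^{(k)}:=\hat\omega_j$. The output is $\hat\Omega_k:=\{\hat\omega_j^{(k)}\}_{j=1}^S$.
\end{definition}

The correction vanishes for $k=1$, so $\hat\Omega_1$ is the estimator analyzed in \cite{LZGL}.

\subsection{An upper bound for arbitrary supports}

\begin{theorem}\label{thm:upper}
Let $k_*:=\lceil M/(4S)\rceil$ and let $\delta$ be as in \eqref{eq:form}. Under Assumption \ref{as:main}, for $1\le k\le k_*$,
\[
\E\big(\md(\hat\Omega_k,\Omega)^2\big)\lesssim\frac{MS}{k(M-S)^2}\,\delta^2+\frac{M^8}{\Delta^4}\,\delta^4 .
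\]
In particular, if $\delta\le\Delta^2/M^5$, then
\[
\E\big(\md(\hat\Omega_1,\Omega)^2\big)\lesssim\frac{MS}{(M-S)^2}\,\delta^2,
\qquad
\E\big(\md(\hat\Omega_{k_*},\Omega)^2\big)\lesssim\frac{S^2}{(M-S)^2}\,\delta^2 .
\]
\end{theorem}

Theorem \ref{thm:upper} is proved in Section \ref{pf:upper}. We have not tried to optimize the $\delta^4$ term.

\section{Lower bounds}\label{sec:lower}

\subsection{Background}

A Cram\'er-Rao bound does not restrict biased estimators, so we use the local minimax error.

\begin{definition}
For fixed $\Omega$, $L$ and $A$, let
\begin{align*}
\Ees&:=\lim_{\nu\to0}\frac L{\nu^2}\,\E\big(\md(\hat\Omega_1,\Omega)^2\big),\\
\Eopt&:=\lim_{r\to0}\ \liminf_{\nu\to0}\ \frac L{\nu^2}\ \inf_{\hat\Omega}\ \sup_{(\Omega',A')}\ \E_{\Omega',A'}\big(\md(\hat\Omega,\Omega')^2\big).
\end{align*}
The infimum is over all estimators. The supremum is over $\md(\Omega',\Omega)\le r$ and $\|A'-A\|_F\le r$.
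\end{definition}

Both quantities are governed by extremal problems for polynomials. Define
\begin{equation}\label{eq:uv}
u_j:=\|(z-z_j)\ell_{j,M-1}\|^2,
\qquad
v_j:=\min\big\{\|(z-z_j)p\|^2:\ p\in\calP_{M-1}\text{ is a $j$-interpolant}\big\}.
\end{equation}
Equivalently, $v_j$ is the minimum of $\|p\|^2$ over all $p\in\calN_M$ with $|p'(z_j)|=1$. For $a\in[0,\infty)^S$, let $\calM(a):=\E\max_j a_jg_j^2$, where the $g_j$ are independent real standard normal variables. The function $\calM$ is monotone and homogeneous, and $\max_ja_j\le\calM(a)\le\sum_ja_j$.

\begin{proposition}\label{prop:limits}
Under Assumption \ref{as:main}, the limit defining $\Ees$ exists, and
\[
\frac{\calM(u)}{\|X\|}\le8\pi^2\Ees\le\frac{\calM(u)}{\lambda_S(X)},
\qquad
\frac{\calM(v)}{\|X\|}\le8\pi^2\Eopt\le\frac{\calM(v)}{\lambda_S(X)} .
\]
\end{proposition}

A proof is included in Section \ref{pf:limits}. In words, ESPRIT selects the interpolant $p$ that minimizes $\|p\|$, whereas its error is proportional to $\|(z-z_j)p\|$.

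\subsection{New lower bounds}

Our examples have the form $\Omega_\epsilon:=\Omega_0\cup\{\epsilon\}$, where $\Omega_0$ has $S-1$ points and contains $0$. In the next theorem, $\Omega_0$ is a block of equally spaced points about one Rayleigh length apart, with $0$ in the middle.

\begin{theorem}\label{thm:lower}
Under Assumption \ref{as:main}, the following hold.
\begin{enumerate}[(a)]
\item \underline{Every support.} We have $\Eopt\ge\big(2\pi^2SM^2\|X\|\sigma_S^2(\Phi)\big)^{-1}$.
\item \underline{Every estimator.} There is an $\Omega_0$ such that, for all sufficiently small $\epsilon>0$ and all $X$, the support $\Omega_\epsilon$ satisfies
\[
\Eopt\gtrsim\frac{S^2}{(M-S)^2}\,\frac1{\|X\|\sigma_S^2(\Phi)} .
\]
\item \underline{ESPRIT.} There is an $\Omega_0$ such that, for all sufficiently small $\epsilon>0$ and all $X$, the support $\Omega_\epsilon$ satisfies
\[
\Ees\gtrsim\frac{MS}{(M-S)^2}\,\frac1{\|X\|\sigma_S^2(\Phi)}
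\qquad\text{and}\qquad
\frac{\sigma_S^2(\Phi_M)}{\sigma_S^2(\Phi_{M-1})}-1\gtrsim\frac{MS}{(M-S)^2}.
\]
\end{enumerate}
\end{theorem}

\begin{corollary}\label{cor:constants}
Under Assumption \ref{as:main}, for all $2\le S<M$ and $L\ge S$,
\[
\sup_{\Omega,A}\ \lambda_S(X)\sigma_S^2(\Phi)\,\Ees\asymp\frac{MS}{(M-S)^2},
\qquad
\sup_{\Omega,A}\ \lambda_S(X)\sigma_S^2(\Phi)\,\Eopt\asymp\frac{S^2}{(M-S)^2}.
\]
\end{corollary}

Both statements are proved in Section \ref{pf:lower}.

\subsection{Comparison with the earlier bound}

Suppose that an estimator satisfies \eqref{eq:form} for all $(\Omega,A)$ whenever $\nu$ is below a positive threshold that depends continuously on $(\Omega,A)$. Then $\Eopt\le K/(\lambda_S(X)\sigma_S^2(\Phi))$, so $K\gtrsim S^2/(M-S)^2$.

The threshold in \cite[Theorem IV.6(b)]{LZGL} is of this kind. The constant stated there, of order $M$ uniformly in $S$, is thus unattainable by any estimator when $M-S=o(\sqrt S)$. For $M=S+1$, the correct order is $M^2$. This does not affect the conclusions of \cite{LZGL} for fixed $S$. In the other direction, when $M\ge2S$ the stated constant can be lowered from $M$ to $S/M$ for ESPRIT itself.

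\section{ESPRIT versus the best estimator}\label{sec:gain}

The two constants in Corollary \ref{cor:constants} differ by a factor $M/S$. A natural guess is that this is the most one can gain over ESPRIT. To test it, we consider the \emph{gain} on a fixed support,
\[
\calG:=\Ees/\Eopt .
\]

\begin{theorem}\label{thm:gain}
Under Assumption \ref{as:main}, the following hold.
\begin{enumerate}[(a)]
\item \underline{Every support.} We have $\dfrac{M}{\kappa S^3}\lesssim\calG\le8\kappa MS$.
\item \underline{One clump.} If $X=I$ and the diameter of $\Omega$ tends to zero with $M$ and $S$ fixed, then
\[
\calG\longrightarrow\frac{(M+S)(M+S-1)}{2(2S+1)(M-1)} .
\]
\item \underline{Worst case.} If $M\ge S+2$, there are supports with arbitrarily large $\SRF$ on which $\calG\gtrsim MS/\kappa$ for all $X$.
\end{enumerate}
In particular, $\sup_\Omega\calG\asymp MS$ when $X=I$ and $M\ge S+2$.
\end{theorem}

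Parts (a) and (b) are proved in Section \ref{pf:gainab}, and part (c) in Section \ref{pf:gainc}. The guess is correct for one clump, whatever the relative spacing of its points. In the worst case it is too small by a factor $S^2$. For fixed $S$ and $\kappa$, part (a) shows that the gain has order $M$ uniformly over all supports, including those in the separated clumps model of \cite{LZGL}.

\begin{remark}
The condition $M\ge S+2$ is necessary. For $M=S+1$ the interpolant in \eqref{eq:uv} is unique, so $u=v$, and $\calG=1$ when $X=I$. One more sensor raises the worst-case gain from $1$ to order $S^2$.
\end{remark}

\section{Conclusion and discussion}\label{sec:conclusion}

At large SNR, we have found the order of the best constant in \eqref{eq:form}, both for ESPRIT and for arbitrary estimators. For well-conditioned $X$, we have also found the order of the largest gain over ESPRIT on a single support. All three quantities are at most of order $M^2$. Together with Theorem \ref{thm:lower}(a), this shows that $\sigma_S(\Phi)$ determines the difficulty of every support up to $\kappa$ and polynomial factors in $M$.

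The lower bounds concern the limit $\nu\to0$, and they do not locate the SNR at which this limit takes over. We do not claim that the dependence on $\kappa$, or the power $S^3$, in Theorem \ref{thm:gain}(a) is sharp. For large $S$, our extremal supports have spacings comparable to one Rayleigh length, so smaller constants may hold within the separated clumps model. Finally, our lower bounds for ESPRIT concern the unweighted least squares algorithm studied in \cite{LZGL}.

\section{Proofs}\label{sec:proofs}

\subsection{Preparation and proof of Theorem \ref{thm:sensor}}\label{pf:sensor}

Fix $m>S$. Let $\psi$ be the orthogonal projection of the constant polynomial $1$ onto $\calN_m$, and let $\eta:=\|\psi\|^2$. Then $\langle p,\psi\rangle=p(0)$ for all $p\in\calN_m$. In particular $\eta=\psi(0)$, and $\eta>0$ because $q\in\calN_m$ and $q(0)\ne0$. The operator $Np:=zp'$ is self-adjoint on $\calP_m$, with $0\preceq N\preceq(m-1)I$.

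The key fact is that the squared coefficients of $\psi$ have center of mass $S/2$, wherever the nodes are.

\begin{lemma}\label{lem:center}
For $0\le S<m$, we have $\langle N\psi,\psi\rangle=S\eta/2$.
\end{lemma}

\begin{proof}
Write $\psi=qr$, so that $N\psi=(Nq)r+qNr$. The polynomial $qNr$ lies in $\calN_m$ and vanishes at $0$, so it is orthogonal to $\psi$. On the unit circle, away from the nodes,
\[
\Re\frac{Nq}{q}=\sum_{j=1}^S\Re\frac z{z-z_j}=\frac S2 .
\]
Since $\langle N\psi,\psi\rangle$ is real, it equals the integral of $\Re(Nq/q)\,|\psi|^2$, which is $S\eta/2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:sensor}]
Abbreviate $\ell_j:=\ell_{j,m}$ and $w_j:=w_j(m)$, and put $b_j:=\overline{\ell_j(0)}$.

Multiplication by $z/z_j$ maps the $j$-interpolants in $\calP_{m-1}$ isometrically onto the $j$-interpolants in $\calP_m$ that vanish at $0$. The shortest of the latter is $\ell_j-\ell_j(0)\psi/\eta$. Hence
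\begin{equation}\label{eq:increment}
w_j(m-1)-w_j(m)=|b_j|^2/\eta .
\end{equation}
The reflection $p\mapsto(z/z_j)^{m-1}\overline{p(1/\bar z)}$ preserves norms and maps $j$-interpolants to $j$-interpolants, so it fixes $\ell_j$. The moduli of the coefficients of $\ell_j$ are thus symmetric under reversal, and
\[
\langle N\ell_j,\ell_j\rangle=(m-1)w_j/2 .
\]

Now delete the node $z_j$. The space $\calN_m$ grows to the orthogonal sum $\calN_m\oplus\C\ell_j$, so $\psi$ and $\eta$ are replaced by
\begin{equation}\label{eq:delete}
\tilde\psi=\psi+b_j\ell_j/w_j,\qquad\tilde\eta=\eta+|b_j|^2/w_j .
\end{equation}
Expanding $\langle N\tilde\psi,\tilde\psi\rangle$ and applying Lemma \ref{lem:center} to both node sets gives
\[
\frac{S-1}2\Big(\eta+\frac{|b_j|^2}{w_j}\Big)=\frac{S\eta}2+\frac2{w_j}\Re\langle b_j\ell_j,N\psi\rangle+\frac{(m-1)|b_j|^2}{2w_j}.
\]
This rearranges to
\begin{equation}\label{eq:key}
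\eta w_j+(m-S)|b_j|^2=-4\Re\langle b_j\ell_j,N\psi\rangle .
\end{equation}
Lemma \ref{lem:center} also gives $\|N\psi\|^2\le(m-1)S\eta/2$. The right side of \eqref{eq:key} is therefore at most $|b_j|\sqrt{8S(m-1)\eta w_j}$. Keeping one term on the left at a time, we obtain
\begin{equation}\label{eq:twosided}
\frac{w_j}{8S(m-1)}\le\frac{|b_j|^2}\eta\le\rho_mw_j .
\end{equation}
With \eqref{eq:increment}, this proves \eqref{eq:node}.

Next, sum \eqref{eq:key} over $j$ before applying the Cauchy-Schwarz inequality. Since $\|\sum_jb_j\ell_j\|^2\le\gamma_m\|b\|^2$, we get
\[
(m-S)\|b\|^2\le\|b\|\sqrt{8S(m-1)\eta\gamma_m}.
\]
Thus $\|b\|^2/\eta\le\rho_m\gamma_m$, which is \eqref{eq:trace}. Finally, $(\Phi_{m-1}^*\Phi_{m-1})^{-1}-(\Phi_m^*\Phi_m)^{-1}$ is positive semidefinite, so its norm is at most its trace. Hence $\gamma_{m-1}\le(1+\rho_m)\gamma_m$.
\end{proof}

\subsection{Preparation and proof of Theorem \ref{thm:upper}}\label{pf:upper}

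For $1\le k\le d$, define
\[
p_{j,k}:=k^{-1}(z^k-z_j^k)\,\ell_{j,M-k}\in\calP_M,\qquad u_{j,k}:=\|p_{j,k}\|^2,
\]
so that $u_{j,1}=u_j$.

\begin{lemma}\label{lem:variance}
For $1\le k\le d$,
\begin{equation}\label{eq:chain}
\frac4{M^2}\,w_j(M-1)\le v_j\le u_{j,k}\le\frac4{k^2}\big(w_j(M-k)-w_j(M)\big).
\end{equation}
Moreover $k_*\le d$, and for $1\le k\le k_*$,
\begin{equation}\label{eq:ubounds}
u_{j,k}\lesssim\frac{MS}{kd^2}\,w_j(M),\qquad
\sum_{j=1}^Su_{j,k}\lesssim\frac{MS}{kd^2}\,\gamma_M,\qquad
\gamma_{M-k}\lesssim\frac{M^2}{k^2}\,\gamma_M .
\end{equation}
\end{lemma}

\begin{proof}
The form $\|(z-z_j)p\|^2$ on $\calP_{M-1}$ is unitarily equivalent to the tridiagonal matrix of size $M-1$ with entries $-1,2,-1$. Its least eigenvalue is $4\sin^2(\pi/2M)\ge4/M^2$. This gives the first inequality in \eqref{eq:chain}. The second holds because $p_{j,k}\in\calN_M$ and $|p_{j,k}'(z_j)|=1$.

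Both $\ell_{j,M-k}$ and $(z/z_j)^k\ell_{j,M-k}$ are $j$-interpolants in $\calP_M$ of squared norm $w_j(M-k)$. By the Pythagorean theorem, each has squared distance $w_j(M-k)-w_j(M)$ from $\ell_{j,M}$. The triangle inequality gives the third inequality.

For $k=1$, \eqref{eq:ubounds} follows from \eqref{eq:chain} and Theorem \ref{thm:sensor}. If $2\le k\le k_*$, then $M>4S$ and $k-1<M/(4S)$. For $M-k<m\le M$, this gives $m-S>M/2$. Hence $k\le d$ and $\rho_m\le32S/M\le32MS/d^2$. These $k$ values of $\rho_m$ sum to at most $16$. By Theorem \ref{thm:sensor}, we have $w_j(m)\lesssim w_j(M)$ and $\gamma_m\lesssim\gamma_M$ for $M-k\le m\le M$. Summing \eqref{eq:node} and \eqref{eq:trace} over $M-k<m\le M$ and using \eqref{eq:chain} completes the proof.
\end{proof}

We turn to the perturbation argument. Rescaling the data, we may assume that $\lambda_S(X)=1$. Put $\sigma:=\sigma_S(\Phi)$ and
\begin{gather*}
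E_1:=EA^*X^{-1/2},\qquad W:=EE^*-\nu^2I,\qquad \beta:=\frac{\|E_1\|_F}\sigma+\frac{\|W\|_F}{\sigma^2},\qquad s:=\frac{M\beta}\Delta,\\
F_1:=E_1X^{-1/2}+W(\Phi^\dagger)^*X^{-1},\qquad
\xi_j:=-\frac1{2\pi}\Im\big(\bar z_j^{\,k}\,p_{j,k}^TF_1e_j\big).
\end{gather*}
We will use Wedin's inequality \cite{Wedin}: if $B_1$ and $B_2$ have full column rank, then $\|B_1^\dagger-B_2^\dagger\|\le\sqrt2\,\|B_1^\dagger\|\|B_2^\dagger\|\|B_1-B_2\|$.

\begin{lemma}\label{lem:linear}
If $k\le k_*$ and $s\le c$, the output can be labeled so that $\hat\omega_j^{(k)}-\omega_j=\xi_j+O(s^2)$ modulo $1$ for every $j$.
\end{lemma}

\begin{proof}
We first describe the range of $\hat U$. With $\tilde\Phi:=\Phi+E_1X^{-1/2}$ and $\tilde W:=W-E_1E_1^*$, we have
\[
\hat Y-\nu^2I=\tilde\Phi X\tilde\Phi^*+\tilde W,\qquad \sigma_S(\tilde\Phi)\ge(1-\beta)\sigma,\qquad\|\tilde W\|\le2\beta\sigma^2 .
\]
Let $\hat\Lambda$ be the diagonal matrix of the $S$ largest eigenvalues of $\hat Y-\nu^2I$. By Weyl's inequality they are at least $\sigma^2/2$. The equation
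\begin{equation}\label{eq:eig}
\hat U\hat\Lambda=\tilde\Phi X\tilde\Phi^*\hat U+\tilde W\hat U
\end{equation}
then gives $\|(I-P_{\tilde\Phi})\hat U\|\lesssim\beta$. So $\tilde\Phi^*\hat U$ has an inverse of norm $O(1/\sigma)$.

The matrix $B:=\hat U(\tilde\Phi^*\hat U)^{-1}$ satisfies $P_{\tilde\Phi}B=(\tilde\Phi^\dagger)^*$ and $\|(I-P_{\tilde\Phi})B\|\lesssim\beta/\sigma$. By Wedin's inequality, $\|B-(\Phi^\dagger)^*\|\lesssim\beta/\sigma$. Multiplying \eqref{eq:eig} on the right by $(\tilde\Phi^*\hat U)^{-1}X^{-1}$ shows that $\hat U$ has the same range as $\Phi+F$, where
\[
F:=E_1X^{-1/2}+\tilde WBX^{-1},\qquad\|F\|\lesssim\beta\sigma,\qquad\|F-F_1\|\lesssim\beta^2\sigma .
\]

Let $Z:=\diag(z_1,\dots,z_S)$ and $a\in\{1,k\}$. By \eqref{eq:ubounds}, $\sigma_S(\Phi_{M-a})\gtrsim k\sigma/M$. The same lower bound holds for $J_a^-(\Phi+F)$, since $s\le c$. The change of basis from $\hat U$ to $\Phi+F$ does not depend on $a$, and it transforms $\hat\Psi_a$ into $Z^a+R_a$, where
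\[
R_a:=\big(J_a^-(\Phi+F)\big)^\dagger\big(J_a^+F-J_a^-FZ^a\big),\qquad\|R_a\|\lesssim\frac{M\beta}k=\frac{s\Delta}k .
\]
We work in this basis. By Wedin's inequality, $R_k$ differs from $\Phi_{M-k}^\dagger(J_k^+F_1-J_k^-F_1Z^k)$ by $O(s^2)$ in norm. The $j$-th row of $\Phi_{M-k}^\dagger$ is $\ell_{j,M-k}$, so
\[
(R_k)_{jj}=k\,p_{j,k}^TF_1e_j+O(s^2).
\]

The nodes are at least $4\Delta$ apart. On the circle of radius $\Delta$ about $z_j$, the resolvent of $Z$ has norm $1/\Delta$. A Neumann series and contour integration show that $Z+R_1$ has exactly one eigenvalue $\hat z_j$ inside this circle, and that $Q:=\hat\Pi_j-e_je_j^*$ has norm $O(s)$. Since $Z$ is normal, we also have $|\hat z_j-z_j|\le\|R_1\|\lesssim s/k$.

The matrix $V:=Z^k-z_j^kI$ annihilates $e_je_j^*$ from both sides, and $Q$ has rank at most two. Hence
\[
\tr(\hat\Pi_jV)=\tr(\hat\Pi_jV\hat\Pi_j)=\tr(QVQ)=O(s^2).
\]
It follows that $\tr(\hat\Pi_j\hat\Psi_k)=z_j^k+(R_k)_{jj}+O(s^2)$. Both $k\Arg(\bar z_j\hat z_j)$ and $\Arg(\bar z_j^{\,k}\tr(\hat\Pi_j\hat\Psi_k))$ are $O(s)$, so principal arguments add without wrapping. Therefore, modulo $1$,
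\[
\hat\omega_j^{(k)}-\omega_j=-\frac1{2\pi k}\Arg\big(\bar z_j^{\,k}\tr(\hat\Pi_j\hat\Psi_k)\big)=\xi_j+O(s^2).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
If $s>c$, then $\md(\hat\Omega_k,\Omega)\le1\lesssim s^2$. Together with Lemma \ref{lem:linear}, this shows that for every realization of the noise,
\begin{equation}\label{eq:always}
\md(\hat\Omega_k,\Omega)\le\max_j|\xi_j|+O(s^2).
\end{equation}
The matrix $A^*X^{-1/2}$ has orthonormal columns, so the entries of $E_1$ are independent circular Gaussians of variance $\nu^2/L$. Each entry of $W$ is an average of $L$ independent centered variables with fourth moments $O(\nu^8)$, so its fourth moment is $O(\nu^8/L^2)$. Since $\nu\le\sigma$, we obtain $\E\beta^4\lesssim M^4\delta^4$ and $\E s^4\lesssim M^8\delta^4/\Delta^4$.

For fixed vectors $a$ and $b$, the Gaussian moment formula gives $\E|a^TWb|^2=\nu^4\|a\|^2\|b\|^2/L$. Thus
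\[
\E\xi_j^2\lesssim u_{j,k}\Big(\frac{\nu^2}L+\frac{\nu^4}{L\sigma^2}\Big)\lesssim u_{j,k}\,\frac{\nu^2}L .
\]
Square \eqref{eq:always}, bound the maximum by the sum, and apply \eqref{eq:ubounds}. This proves the first claim. The remaining claims follow from $MS/(kd^2)\ge M^{-2}$ and $k_*\ge M/(4S)$.
\end{proof}

\subsection{Proof of Proposition \ref{prop:limits}}\label{pf:limits}

\begin{proof}
For a centered Gaussian vector $\xi$, the quantity $\E\max_j\xi_j^2$ is monotone in the covariance for the semidefinite order, by Jensen's inequality. It therefore suffices to identify two limiting Gaussian vectors and bound their covariances.

For ESPRIT, take $k=1$, hold $E/\nu$ fixed and let $\nu\to0$. Then $W$ and $s^2$ are of order $\nu^2$. Lemma \ref{lem:linear} gives the pointwise limit of $\md(\hat\Omega_1,\Omega)/\nu$, and \eqref{eq:always} justifies dominated convergence. We find $\Ees=\E\max_j(\xi_j^0)^2$, where
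\[
\xi_j^0:=-\frac{\sqrt L}{2\pi\nu}\Im\big(\bar z_j\,p_{j,1}^TE_1X^{-1/2}e_j\big).
\]
For $\alpha\in\R^S$, let $B_\alpha$ be the matrix with rows $\alpha_j\bar z_jp_{j,1}^T$. The variance of $\sum_j\alpha_j\xi_j^0$ is $\|X^{-1/2}B_\alpha\|_F^2/(8\pi^2)$, and $\|B_\alpha\|_F^2=\sum_j\alpha_j^2u_j$. This proves the bounds on $\Ees$.

For $\Eopt$ we use the following standard fact. Suppose we observe $\mu(\theta)+\epsilon g$, where $g$ is a real standard Gaussian vector and $\mu$ is smooth with injective differential $\dot\mu$ at $\theta_0$. Then, for any seminorm $|\cdot|$,
\begin{equation}\label{eq:lam}
\lim_{r\to0}\ \liminf_{\epsilon\to0}\ \epsilon^{-2}\inf_{\hat\theta}\sup_{\|\theta-\theta_0\|\le r}\E|\hat\theta-\theta|^2=\E|\dot\mu^\dagger g|^2 .
\end{equation}
The lower bound is the H\'ajek-Le Cam local asymptotic minimax theorem \cite[Chapter II, Section 12]{IH}. For the upper bound, use least squares over the ball of radius $2r$. Its error divided by $\epsilon$ is bounded by a multiple of $\|g\|$, and converges to $\dot\mu(\theta)^\dagger g$ uniformly over the ball of radius $r$.

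We apply \eqref{eq:lam} with $\theta=(\omega_1,\dots,\omega_S,A)$, $\mu=\Phi A$, $\epsilon^2=\nu^2/(2L)$ and the maximum norm of the frequency coordinates. Labeling causes no loss when $r<\Delta/8$. Indeed, given $\hat\Omega$, match it optimally to $\Omega$ and move its $j$-th point to the nearest point of $[\omega_j-r,\omega_j+r]$. If $\md(\hat\Omega,\Omega')\le2r$, this matching is also the optimal one for $\Omega'$. Otherwise the new error is at most $2r$. In both cases the labeled error is at most $\md(\hat\Omega,\Omega')$.

Let the $j$-th column of $\dot\Phi$ be the derivative of the $j$-th column of $\Phi$ with respect to $\omega_j$. We have $p^T\dot\Phi e_j=-2\pi iz_jp'(z_j)$, and $p^T\Phi=0$ exactly when $p\in\calN_M$. By duality, $\|(I-P_\Phi)\dot\Phi e_j\|^2=4\pi^2/v_j$. The quadratic form
\[
\alpha\mapsto\min_{\dot A}\|\dot\Phi\diag(\alpha)A+\Phi\dot A\|_F^2=\|(I-P_\Phi)\dot\Phi\diag(\alpha)A\|_F^2
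\]
therefore lies between $\lambda_S(X)$ and $\|X\|$ times $4\pi^2\sum_j\alpha_j^2/v_j$. In particular, $\dot\mu$ is injective. By the Schur complement formula, this form is the inverse covariance of the frequency coordinates of $\dot\mu^\dagger g$. The bounds on $\Eopt$ follow.
\end{proof}

\subsection{Preparation and proof of Theorem \ref{thm:lower} and Corollary \ref{cor:constants}}\label{pf:lower}

Let $\calZ_0\ni1$ be the set of nodes of $\Omega_0$. For $m\ge S$, define
\[
\calA_m:=\{f\in\calP_m:\ f=0\text{ on }\calZ_0,\ f'(1)=1\},
\]
and let $f_m$ be its shortest element. Put
\[
w^\circ(m):=\|f_m\|^2,\qquad u^\circ:=\|(z-1)f_{M-1}\|^2,\qquad v^\circ:=\min_{f\in\calA_{M-1}}\|(z-1)f\|^2 .
\]
We also write $q_j:=q/(z-z_j)$.

\begin{lemma}\label{lem:twin}
The quantities $q_j(z_j)\ell_{j,m}$ and $|q_j(z_j)|^2v_j$ extend continuously to all $S$-tuples of points on the unit circle, including those with repetitions. For the support $\Omega_\epsilon$, as $\epsilon\to0$,
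\[
(2\pi\epsilon)^2\big(w_j(m),u_j,v_j\big)\to\big(w^\circ(m),u^\circ,v^\circ\big)
\]
for the two colliding nodes, and the limit is zero for the other nodes. Moreover, $(2\pi\epsilon)^2\gamma_m\to2w^\circ(m)$.
\end{lemma}

\begin{proof}
The $j$-interpolants in $\calP_m$ are the polynomials $q_jr/q_j(z_j)$ with $r\in\calP_{m-S+1}$ and $r(z_j)=1$. The forms $\|q_jr\|^2$ and $\|qr\|^2$ are positive-definite and depend continuously on the nodes, even when nodes coincide. So do their minimizers under the constraint $r(z_j)=1$. This proves the first claim.

Let $q_0:=\prod_{\zeta\in\calZ_0}(z-\zeta)$, so that $\calA_m=\{q_0r/q_0'(1):r\in\calP_{m-S+1},\ r(1)=1\}$. For the two colliding nodes, $q_j\to q_0$ and $q_j(z_j)/(2\pi\epsilon)\to\pm iq_0'(1)$. Hence $2\pi\epsilon\,\ell_{j,m}\to\mp if_m$ and $(2\pi\epsilon)^2v_j\to v^\circ$. For the other nodes, $q_j(z_j)$ stays away from zero. Finally, the Gram matrix of the polynomials $2\pi\epsilon\,\ell_{j,m}$ tends to a matrix of rank one and trace $2w^\circ(m)$.
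\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
By \eqref{eq:chain}, $\max_jv_j\ge4M^{-2}\max_jw_j(M)\ge4\gamma_M/(SM^2)$. Proposition \ref{prop:limits} gives part (a).

For the other parts, take $m\in\{M-1,M\}$ and
\[
\calZ_0:=\{e^{2\pi ik/m}:\ -\lfloor S/2\rfloor<k<\lceil S/2\rceil\}.
\]
Let $\calH$ be the set of the remaining $m-S+1$ roots of unity of order $m$. For $h=e^{i\theta}\in\calH$, put
\[
x_h:=\frac1{1-h}=\frac12+\frac i2\cot\frac\theta2 .
\]
The polynomials $(z^m-1)/(z-h)$ are orthogonal, with squared norm $m$. Every $p\in\calP_m$ that vanishes on $\calZ_0$ can thus be written as
\[
p=(z^m-1)\sum_{h\in\calH}\frac{b_h}{z-h},\qquad\text{with}\qquad\|p\|^2=m\|b\|^2,\quad p'(1)=m\sum_hb_hx_h .
\]
In particular, $f_m$ has $b_h=\bar x_h/(m\|x\|^2)$, and $w^\circ(m)=1/(m\|x\|^2)$.

For part (b), take $m=M$ and $\vartheta:=\pi\lfloor S/2\rfloor/M$. Then $|x_h-\frac12|\le\frac12\cot\vartheta$ on $\calH$. If $f\in\calA_{M-1}$, then $p:=(z-1)f$ has $p'(1)=0$ and $p''(1)=2$. These conditions say that $\sum_hb_hx_h=0$ and $-M\sum_hb_hx_h^2=1$. Therefore
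\[
1=M\Big|\sum_hb_hx_h\big(x_h-\tfrac12\big)\Big|\le\frac M2\,\|b\|\,\|x\|\cot\vartheta .
\]
This gives $v^\circ\ge4\tan^2(\vartheta)\,w^\circ(M)$. Using $\sin\vartheta\ge2\vartheta/\pi$ and $\cos\vartheta\le\pi/2-\vartheta\le\pi d/M$, we get
\begin{equation}\label{eq:vlower}
v^\circ\gtrsim\frac{S^2}{d^2}\,w^\circ(M).
\end{equation}
By Lemma \ref{lem:twin}, $\sigma_S^2(\Phi)\max_jv_j\to v^\circ/(2w^\circ(M))$. Proposition \ref{prop:limits} proves part (b).

For part (c), we claim that one of the two choices of $m$ gives
\begin{equation}\label{eq:ulower}
u^\circ\gtrsim\frac{MS}{d^2}\,w^\circ(M).
\end{equation}
If $S>M/2$, take $m=M$ and use $u^\circ\ge v^\circ$ with \eqref{eq:vlower}. If $S\le M/2$, take $m=M-1$. Then $|\calH|=d\ge M/2$ and $\|x\|^2\lesssim\sum_{k\ge\lfloor S/2\rfloor}m^2/k^2\lesssim m^2/S$. We have $f_m(0)=\sum_hb_h\bar h$, and $\bar x_h\bar h=-x_h$ has real part $-1/2$. Hence
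\[
u^\circ\ge|f_m(0)|^2\ge\frac{d^2}{4m^2\|x\|^4}=\frac{d^2}{4m\|x\|^2}\,w^\circ(m)\gtrsim\frac SM\,w^\circ(M),
\]
which proves \eqref{eq:ulower}. The bound on $\Ees$ now follows as in part (b). Finally, Lemma \ref{lem:twin} and \eqref{eq:chain} give
\[
\lim_{\epsilon\to0}\frac{\gamma_{M-1}}{\gamma_M}-1=\frac{w^\circ(M-1)-w^\circ(M)}{w^\circ(M)}\ge\frac{u^\circ}{4w^\circ(M)}\gtrsim\frac{MS}{d^2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:constants}]
For the lower bounds, take $X=I$ in Theorem \ref{thm:lower}. For the upper bounds, combine Proposition \ref{prop:limits} and \eqref{eq:ubounds} with $\calM(u)\le\sum_ju_{j,1}$ and $\calM(v)\le\sum_ju_{j,k_*}$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gain} parts (a) and (b)}\label{pf:gainab}

\begin{proof}[Proof of part (a)]
By Proposition \ref{prop:limits}, it suffices to prove that $M/S^3\lesssim u_j/v_j\le8MS$ for every $j$. We have
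\[
\frac{\rho_M}{1+\rho_M}\le\frac{8SM}{d^2+8SM}\le\frac{8S}M .
\]
Then \eqref{eq:node} and \eqref{eq:chain} give
\[
u_j\le\frac{4\rho_M}{1+\rho_M}\,w_j(M-1)\le\frac{32S}M\,w_j(M-1)\le8MS\,v_j .
\]

Since $u_j\ge v_j$, we may assume $M\ge S^3$ for the lower bound. Use the notation of Section \ref{pf:sensor} with $m=M-1$. Here $m-S\ge M/2$, so $\rho_m\le32S/M$. By \eqref{eq:delete} and \eqref{eq:twosided}, deleting one node from a set of at most $S$ nodes multiplies $\eta$ by at most $1+\rho_m$. The empty set has $\eta=1$, so $\eta\ge(1+\rho_m)^{-S}\gtrsim1$. The first inequality in \eqref{eq:twosided} now yields
\[
u_j\ge|\ell_{j,M-1}(0)|^2\gtrsim\frac{w_j(M)}{SM}.
\]
On the other hand, Lemma \ref{lem:variance} gives $v_j\le u_{j,k_*}\lesssim(S/M)^2w_j(M)$. Dividing the two estimates completes the proof.
\end{proof}

\begin{proof}[Proof of part (b)]
The numbers $u_j$ and $v_j$ are invariant under a common rotation of the nodes, so assume that all nodes tend to $1$. Let $g_{k,m}$ be the shortest polynomial in $\calP_m$ of the form $(z-1)^kr$ with $r(1)=1$. Put $n:=M-1$. By the first part of Lemma \ref{lem:twin} and its proof, for every $j$,
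\begin{equation}\label{eq:clump}
\frac{u_j}{v_j}\to\frac{\|(z-1)g_{S-1,n}\|^2}{\|g_{S,M}\|^2}.
\end{equation}

The constraints on the coefficients $g[t]$ of $g_{k,m}$ are $\sum_tg[t]t^i=0$ for $i<k$ and $\sum_tg[t]t^k=k!$. Hence $g[t]=k!\,T_{k,m}(t)/H_{k,m}$, where $T_{k,m}$ is the monic discrete Chebyshev polynomial of degree $k$ on $\{0,\dots,m-1\}$. Its squared norm is \cite[Section 2.8]{Szego}
\[
H_{k,m}=\frac{(k!)^4\,(m+k)!}{(2k)!\,(2k+1)!\,(m-k-1)!}.
\]
It follows that
\begin{equation}\label{eq:normratio}
\frac{\|g_{S-1,n}\|^2}{\|g_{S,M}\|^2}=\frac{H_{S,M}}{S^2H_{S-1,M-1}}=\frac{(M+S)(M+S-1)}{4(4S^2-1)} .
\end{equation}

Write $T:=T_{S-1,n}$ and $H:=H_{S-1,n}$. By orthogonality, $\sum_{t=0}^{n-1}T(t)T(t+1)=H$. Therefore
\[
\Big\|(z-1)\sum_{t=0}^{n-1}T(t)z^t\Big\|^2=2H-2\sum_{t=0}^{n-2}T(t)T(t+1)=2T(n-1)T(n).
\]
The polynomial $(t+1)T(t+1)-tT(t-1)$ has degree $S-1$ and leading coefficient $2S-1$. Its inner product with $T$ on $\{0,\dots,n-1\}$ is thus $(2S-1)H$. The same sum telescopes to $nT(n-1)T(n)$. We conclude that
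\[
\|(z-1)g_{S-1,n}\|^2=\frac{2(2S-1)}{M-1}\,\|g_{S-1,n}\|^2 .
\]
With \eqref{eq:normratio}, this shows that the limit in \eqref{eq:clump} is the claimed value. It is the same for all $j$, and $\calG=\calM(u)/\calM(v)$ when $X=I$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:gain} part (c)}\label{pf:gainc}

The support is a slightly distorted grid, with one node doubled and a short gap next to it. The gap admits an interpolant concentrated near the doubled node, which makes $v^\circ$ small. The distortion is tuned so that the shortest interpolant is large far from that node, which makes $u^\circ$ large.

\begin{proof}
By Proposition \ref{prop:limits}, it suffices to make $\calM(u)/\calM(v)\gtrsim MS$. If $S$ is below any given absolute constant, part (b) does this. We may therefore assume that $S\ge S_0$, where $S_0\ge16$ is a large absolute constant. By Lemma \ref{lem:twin}, we need a set $\calZ_0$ with $u^\circ/v^\circ\gtrsim MS$.

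\emph{Step 1: The nodes.} Let $n:=M-1=S+d-1$, and define
\[
\tau:=\frac12\sqrt{\frac S{nd}},\qquad a:=1-\tau,\qquad b:=n\tau,\qquad\Theta(z):=z^n\,\frac{z-a}{1-az}.
\]
Since $\max(S,d)\le n\le Sd$, we have $\tau\le1/2$ and $2\le\sqrt S/2\le b\le S/2$. On the unit circle, $\Theta(e^{i\theta})=e^{i\varphi(\theta)}$, where $\varphi$ is odd, $\varphi(\pi)=\pi M$, and
\[
\varphi'(\theta)=D(e^{i\theta}):=n+\frac{1-a^2}{|e^{i\theta}-a|^2}\in\Big[n,\ n+\frac2\tau\Big]\subseteq[n,2n].
\]
The equation $\Theta=1$ has the $M$ solutions $\zeta_k=e^{i\theta_k}$, where $\varphi(\theta_k)=2\pi k$ and $-M/2<k\le M/2$. Neighboring solutions differ in angle by between $\pi/n$ and $2\pi/n$. Also $\zeta_0=1$ and $|1-\zeta_k|\asymp|k|/n$.

Let $r:=\min(3,d)\in\{2,3\}$. Call $\zeta_k$ \emph{central} if
\[
-\lceil(S+r-2)/2\rceil\le k\le\lfloor(S+r-2)/2\rfloor,
\]
and \emph{far} otherwise. There are $S+r-1$ central points. The number of far points is $d+1-r\in[d/3,d]$, and they satisfy $|k|\ge S/2$. If $\zeta_k$ is far and $k<0$, then $\zeta_{-k}=\bar\zeta_k$ is also far.

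Let $\calZ_0$ consist of the central points other than $\zeta_1,\dots,\zeta_r$. It has $S-1$ elements and contains $1$. Let $\calH$ consist of $\zeta_1,\dots,\zeta_r$ and the far points.

\emph{Step 2: An upper bound for $v^\circ$.} The function $(1-az)(1-\Theta)$ is a polynomial of degree $n+1$ whose zeros are the $\zeta_k$. Hence
\[
f(z):=\frac{(1-az)(1-\Theta(z))}{\prod_{k=1}^r(z-\zeta_k)}
\]
belongs to $\calP_n$ and vanishes on $\calZ_0$. Since $\Theta'(1)=D(1)$, we have $|f'(1)|\gtrsim\tau n^{r+1}$.

For $z=e^{i\theta}$ with $|\theta|\le\pi$, put $t:=n|\theta|$. Then $|1-az|\le\tau(1+t/b)$, and
\[
\frac{|z-1|\,|1-\Theta(z)|}{\prod_{k=1}^r|z-\zeta_k|}\lesssim\Big(\frac n{1+t}\Big)^{r-1}.
\]
Indeed, for $t\ge8\pi$, each factor in the denominator is comparable to $t/n$. For $t<8\pi$, all factors but the smallest are at least $c/n$, and the smallest is canceled using $|1-\Theta(z)|\le2n|\theta-\theta_k|$. Integrating, we find
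\begin{equation}\label{eq:vsmall}
v^\circ\le\frac{\|(z-1)f\|^2}{|f'(1)|^2}\lesssim\frac1{n^5}\int_0^{\pi n}\frac{(1+t/b)^2}{(1+t)^{2r-2}}\,dt\lesssim\frac1{n^5}.
\end{equation}
For $r=3$, the last step uses only $b\ge1$. For $r=2$, we have $d=2$ and $S=n-1$, so $b\asymp n$ and the numerator is bounded.

\emph{Step 3: A formula for $f_n$.} Let $\mathcal K$ be the $M$-dimensional subspace of $L^2$ on the circle with orthonormal basis
\[
1,\ z,\ \dots,\ z^{n-1},\ \frac{\sqrt{1-a^2}\,z^n}{1-az}.
\]
Its reproducing kernel at a point $h$ with $\Theta(h)=1$ is
\begin{equation}\label{eq:kernel}
K_h(z)=\sum_{j=0}^{n-1}(\bar hz)^j+\frac{(1-a^2)(\bar hz)^n}{(1-a\bar h)(1-az)}=\frac{1-\Theta(z)}{1-\bar hz}.
\end{equation}
It equals $D(h)$ at $h$ and vanishes at the other solutions of $\Theta=1$. These $M$ kernels therefore form an orthogonal basis of $\mathcal K$.

For vectors indexed by $\calH$, define
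\[
[\alpha,\alpha']:=\sum_{h\in\calH}\frac{\alpha_h\overline{\alpha'_h}}{D(h)},\qquad x_h:=\frac1{1-h},\qquad y_h:=\frac1{a-h}.
\]
The elements of $\mathcal K$ that vanish on $\calZ_0$ are the functions $g=\sum_{h\in\calH}g(h)K_h/D(h)$, with arbitrary values on $\calH$, and $\|g\|^2=[g,g]$. Such a $g$ lies in $\calP_n$ exactly when its coefficient on the last basis function is zero. The equation $\Theta(h)=1$ gives $\bar h^n/(1-a\bar h)=-\bar y_h$, so by \eqref{eq:kernel} this condition is $[g,y]=0$. Also $K_h'(1)=-D(1)\bar x_h$, so $g'(1)=-D(1)[g,x]$.

The shortest element of $\calA_n$ is therefore given on $\calH$ by
\[
f_n(h)=-\frac{x_h-\mu y_h}{D(1)\,[x-\mu y,\,x-\mu y]},\qquad\mu:=\frac{[x,y]}{[y,y]}.
\]
We have $[x-\mu y,x-\mu y]\le[x,x]\lesssim n^{-1}\sum_{k\ne0}n^2/k^2\lesssim n$. Hence
\begin{equation}\label{eq:values}
|(h-1)f_n(h)|\gtrsim\frac1{n^2}\Big|1-\mu\,\frac{y_h}{x_h}\Big|,\qquad h\in\calH .
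\end{equation}

\emph{Step 4: The size of $\mu$.} For $h=e^{i\theta}$,
\[
\frac1{x_h\bar y_h}=(1+a)(1-\cos\theta)+i(1-a)\sin\theta .
\]
The terms of $[x,y]$ with $0<\theta\le\pi$ thus lie in the closed fourth quadrant. Each term with $-\pi<\theta<0$ can be paired with its conjugate, which also occurs, and the pair sums to a nonnegative number. The term at $\zeta_1$ is unpaired, since $\zeta_{-1}\in\calZ_0$. A sum of numbers in one quadrant has modulus at least that of each summand. Using $|a-\zeta_1|\le\tau+2\pi/n\lesssim\tau$, we obtain
\[
|[x,y]|\ge\frac1{2n\,|1-\zeta_1|\,|a-\zeta_1|}\gtrsim\frac1\tau .
\]
For the denominator of $\mu$, use $|a-h|^2=\tau^2+a|1-h|^2$. The points $\zeta_1,\dots,\zeta_r$ have $|y_h|\le1/\tau$, and the far points satisfy
\[
\sum_{h\text{ far}}|y_h|^2\lesssim n^2\min\Big(\frac1S,\frac d{S^2}\Big)\lesssim\frac{nd}S\asymp\frac1{\tau^2}.
\]
Thus $[y,y]\lesssim1/(n\tau^2)$, and $|\mu|\gtrsim n\tau=b$.

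\emph{Step 5: A lower bound for $u^\circ$.} If $h$ is far, then $|1-h|\gtrsim S/n\ge2\tau$. So $|a-h|\lesssim|1-h|$, that is, $|y_h/x_h|\gtrsim1$. Since $b\ge\sqrt{S_0}/2$, a large enough $S_0$ ensures that $|1-\mu y_h/x_h|\gtrsim b$ at every far point.

The large sieve inequality \cite{Montgomery} states that $\sum_h|p(h)|^2\le(M+1/\eta_0)\|p\|^2$ for $p\in\calP_M$ and points of the unit circle whose angles are at least $2\pi\eta_0$ apart. We apply it to $p=(z-1)f_n$ and the far points, with $\eta_0=1/(2n)$. By \eqref{eq:values},
\[
u^\circ\gtrsim\frac1n\sum_{h\text{ far}}|(h-1)f_n(h)|^2\gtrsim\frac{d\,b^2}{n^5}=\frac S{4n^4}.
\]
Combining this with \eqref{eq:vsmall} gives $u^\circ/v^\circ\gtrsim nS\asymp MS$.
\end{proof}

\end{document}
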